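\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bbm,natbib,times}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Psp}{\mathcal{P}_{\rm sp}}
\newcommand{\Pd}{\mathcal{P}_{d}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\uf}{\underline{f}}

\begin{document}

\title{Sharp Round Counts for Iterated Screening in Regional Quantile Regression with Independent Covariates}
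\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ultrahigh-dimensional analyses that target part of an outcome distribution usually begin with marginal screening. For regional quantile regression, the screening guarantee behind the StaRQR-K procedure assumes a marginal signal. We determine what it costs to assume a signal in the regression coefficients instead. We consider a fixed interval of quantile levels, independent bounded covariates, conditional densities that are bounded above and locally below, coefficients of bounded total size with integrated signals of at least $n^{-\gamma}$, and dimension $p$ with $\log n\ll\log p\le n^{\gamma'}$, where $\gamma'<1-2\gamma$. A screening round may rank all covariate sets of bounded size by any utility, given the covariates already retained, and keep up to $n$ of them. For slopes in a fixed spline space and $\gamma<1/2$, sure screening takes $\log^*n+O(1)$ rounds in the worst case, where $\log^*$ is the iterated logarithm. For slopes of H\"older order $d>1$ and $\gamma<d/(2d+3)$, it takes $(1+o(1))\log\log n/\log\{(d+1)/2\}$ rounds. The first construction also limits false discovery rate (FDR) control. Whatever selection rule is applied to the covariates retained by one round, its worst-case FDR is asymptotically at least its power in a certain ordinary linear model.
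\end{abstract}

\section{Introduction}\label{sec:intro}

Genomic studies often concern one part of an outcome distribution, such as the tumors in which a retrotransposon is most active. Regional quantile regression suits this aim because it models the conditional quantiles over a chosen interval of levels and leaves the rest of the distribution free \citep{zheng2015}. \citet{lee2025} used it to relate LINE-1 activity to methylation at 11,484 CpG sites in 474 tumors. Their procedure, StaRQR-K, screens the sites one at a time and then applies a winsorized knockoff filter to the survivors, 86 in that analysis. A site lost in screening cannot be discovered later, so the analysis rests on its first step.

The guarantee for that step, their Theorem 1, assumes that every active covariate has a marginal signal (their Condition 5). A condition on the regression coefficients would be preferable. In a linear mean model with independent covariates the two conditions coincide, and one pass through the covariates is enough. The regional model turns out to be different. The unmodeled part of the distribution can cancel the marginal effect of an active covariate. Such cancellations can be nested, so that each group of active covariates becomes visible only after the previous group has been retained. Linearity on the region limits the depth of this nesting, and we determine that depth.

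Iteration has accompanied sure independence screening since its introduction \citep{fan2008,fan2009}, mainly as a remedy for correlated covariates; see also \citet{wang2009} and \citet{barut2016}. For linear mean models, \citet{zhang2018} proved sure screening without a marginal signal, using a polynomial number of iterations. For quantile models, marginal screening \citep{he2013} has been followed by forward and joint methods \citep{honda2023,qu2022}. These papers analyze particular algorithms, and we know of no published lower bound on the number of rounds in the regional model. The closest lower bounds come from learning theory. \citet{dagan2020} used moment matching to show that a single round of statistical queries does not suffice for convex loss minimization, with dependent covariates. For product designs, \citet{abbe2022} and \citet{joshi2024} studied staircase structures, in which variables must be found in sequence. We borrow the ideas of a staircase and of moment matching from this literature. Our problem is to fit the longest possible staircase inside a linear regional quantile model.

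We make three contributions, all under the conditions of Section \ref{sec:setting}, which include independent covariates. First, for slopes in a fixed spline space, $\log^*n+O(1)$ rounds are necessary and sufficient. The lower bound holds for constant slopes and every bounded covariate law. Second, for slopes of H\"older order $d>1$ and signal exponent $\gamma<d/(2d+3)$, the number of rounds is $(1+o(1))\log\log n/\log\{(d+1)/2\}$. The constant comes from the requirement that quantiles do not cross. Both lower bounds allow arbitrary utilities and interactions of any fixed order. Third, the cost of stopping early is not confined to the covariates that are missed. No selection rule applied after one round can control the FDR at level $q$ over our model class and have asymptotic power above $q$ in a certain ordinary linear model. This applies to StaRQR-K.

Section \ref{sec:main} states the conditions, the lower bounds, the matching procedure and the consequence for FDR control. Section \ref{sec:conclusion} discusses the scope of the results, and Section \ref{sec:proofs} contains the proofs.

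We write $|\cdot|_q$ for the $\ell_q$ norm, $|A|$ for the size of a finite set or the length of an interval, $\bx_A$ for a subvector, and $a\vee b$ for a maximum. The iterated logarithm $\log^*n$ is the number of times the natural logarithm must be applied to $n$ to reach a value of at most one.

\section{Screening Rounds and FDR Control in the Regional Quantile Model}\label{sec:main}

\subsection{Model Classes and Screening Procedures}\label{sec:setting}

Fix an interval $\Delta=[\Delta_l,\Delta_u]\subseteq[\tau_0,1-\tau_0]$ of length $w>0$, where $\tau_0>0$. We observe $n$ independent copies of $(\bx,y)\in\mathbb{R}^p\times\mathbb{R}$. For every $\bx$ in the support, the conditional quantiles satisfy
\begin{align}\label{eq:model}
Q(\tau|\bx)=\alpha^*(\tau)+\bx^T\bbeta^*(\tau),\qquad\tau\in\Delta .
\end{align}
Put $b_j=\sup_{\tau\in\Delta}|\beta_j^*(\tau)|$. The active set is $\M=\{j:b_j>0\}$. Fix constants $K\ge1$, $\bar f\ge1$, $0<\uf\le\tau_0/20$ and $0<\gamma<1/2$, and put $\epsilon=n^{-\gamma}$.

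\begin{condition}[\textbf{Independent bounded covariates}]\label{con:1}
The $x_j$ are independent and identically distributed, with mean zero, variance one and $|x_j|\le K$.
\end{condition}

\begin{condition}[\textbf{Bounded density}]\label{con:2}
For every $\bx$ in the support, the conditional distribution function $F(\cdot|\bx)$ has a density that is at most $\bar f$ everywhere and at least $\uf$ on $[Q(\Delta_l|\bx)-1,Q(\Delta_u|\bx)+1]$.
\end{condition}

\begin{condition}[\textbf{Integrated coefficient signal}]\label{con:3}
$\sum_jb_j^2\le1$, and $\int_\Delta|\beta_j^*(\tau)|\,d\tau\ge\epsilon$ for every $j\in\M$.
\end{condition}

\begin{condition}[\textbf{Smooth slopes}]\label{con:4}
One of the following holds.
(a) Every $\beta_j^*$ lies in a fixed space of polynomial splines, with given degree and knots.
(b) For fixed $d>1$ and $c_0>0$, and $k_d=\lceil d\rceil-1$, the $k_d$th derivative of every $\beta_j^*$ is H\"older continuous on $\Delta$ with exponent $d-k_d$ and constant $c_0$.
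\end{condition}

\begin{condition}[\textbf{Ultrahigh dimension}]\label{con:5}
$\log p/\log n\to\infty$, and $\log p\le n^{\gamma'}$ for some $\gamma'<1-2\gamma$.
\end{condition}

Let $\Psp$ and $\Pd$ be the classes of laws that satisfy \eqref{eq:model} and Conditions \ref{con:1}--\ref{con:3}, together with Condition \ref{con:4}(a) or \ref{con:4}(b), respectively. Condition \ref{con:1} removes correlation among covariates, the usual reason for iterating. Conditions \ref{con:2}--\ref{con:4} parallel the density, signal and smoothness conditions of \citet{lee2025}, but concern the full model instead of the marginal regressions. Condition \ref{con:3} gives $b_j\ge\epsilon$ on $\M$, and hence their sparsity assumption $|\M|\le n$.

\begin{definition}\label{def:proc}
An $r$-round screening procedure of order $m$ starts from $S_0=\emptyset$. In round $i\le r$ it assigns a utility to each set $T\subseteq\{1,\dots,p\}\setminus S_{i-1}$ with $1\le|T|\le m$. The utility may be any measurable function of $T$, of $S_1,\dots,S_{i-1}$, of the responses, of the design columns indexed by $S_{i-1}\cup T$, and of a random seed independent of the data. The procedure forms $S_i$ by adding to $S_{i-1}$ the sets of positive utility. If their number exceeds a cap, which is fixed in advance for that round and is at most $n$, only the highest ones are added, with ties broken in a fixed order.
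\end{definition}

The order $m$ is an arbitrary fixed integer throughout. The screening step of StaRQR-K has $r=m=1$. The definition also covers iterated, conditional and forward screening, with any refitting on the retained covariates between rounds.

\subsection{Lower Bounds on the Number of Rounds}

A small example shows why one round can fail.

\begin{proposition}\label{prop:example}
Let $x_1,x_2$ be independent random signs and $\Delta=[0.45,0.55]$. There is a response $y\in[0,1]$, with conditional density between $1/2$ and $3/2$, such that $Q(\tau|\bx)=\tau+0.12x_1+0.03x_2$ on $\Delta$ and $y$ is independent of $x_2$.
\end{proposition}

\begin{proof}
Let $h(\cdot,x_2)$ vanish at $0$ and $1$, equal $0.12-0.03x_2$ on $[0.33,0.43]+0.03x_2$, equal $0.12+0.03x_2$ on $[0.57,0.67]+0.03x_2$, and be linear in between. Its slopes lie in $[-1/2,1/2]$. Then $F(t|\bx)=t-x_1h(t,x_2)$ has the stated density and quantiles, and its average over $x_1$ is $t$.
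\end{proof}

The visible covariate $x_1$ moves the modeled part of the distribution. Where the model forces an effect of $x_2$ for one value of $x_1$, the other value is free to cancel it. The next theorem repeats this as often as the conditions allow. From now on, $\varrho=(d+1)/2$.

\begin{theorem}\label{thm:lower}
Assume Condition \ref{con:5}. There is a constant $D$ such that the following holds for any sequence of $r$-round screening procedures of order $m$, where $r$ may depend on $n$.
\begin{enumerate}
\item[(a)] If $r\le\log^*n-D$, there are laws in $\Psp$ under which $\E|S_r\cap\M|/|\M|\to0$. They have constant slopes, $|\M|=O(\log n)$, a conditional density with uniformly bounded derivative, and any prescribed covariate law allowed by Condition \ref{con:1}.
\item[(b)] If $r\le(\log\log n-\log\log\log n)/\log\varrho-D$, there are laws in $\Pd$ under which $\E|S_r\cap\M|/|\M|\to0$. Their covariates are random signs.
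\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:pf1}. A procedure that stops too early thus misses almost all active covariates. In particular, the marginal signal condition of \citet{lee2025} cannot be replaced by Condition \ref{con:3}, whichever marginal utility is used. Their theorem is not contradicted, since the marginal signal condition fails in part (a): most active covariates are independent of $y$.

\subsection{An Algorithm That Attains the Bounds}

Algorithm \ref{alg:one} is the iterated screening of \citet{fan2008} with quantile scores, and we claim no novelty for its form. Write $\bar\bx=(1,\bx)$, with the intercept indexed by $0$.

\begin{algorithm}[t]
\caption{Iterated regional score screening}\label{alg:one}
\KwIn{number of rounds $R$, a power of two $L$, threshold $\nu$}
Put $S_0=\emptyset$ and $\tau_\ell=\Delta_l+\ell w/L$ for $0\le\ell\le L$. Form $2R$ folds of size $n_0=\lfloor n/(2R)\rfloor$\;
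\For{$i=1,\dots,R$}{
On fold $2i-1$, fit the quantile regression of $y$ on $(1,\bx_{S_{i-1}})$ at each $\tau_\ell$. Pad the fitted coefficients with zeros to get $\hat\btheta_\ell\in\mathbb{R}^{p+1}$\;
On fold $2i$, compute the averages $\hat g_{j\ell}$ of $x_j\{\one(y\le\bar\bx^T\hat\btheta_\ell)-\tau_\ell\}$\;
Form $S_i$ by adding every $j\notin S_{i-1}$ with $\max_\ell|\hat g_{j\ell}|>2\nu$, or the $n$ highest if there are more\;
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume Condition \ref{con:5}. For suitable $L$ and $\nu$ and a constant $D$, Algorithm \ref{alg:one} satisfies $\Prob(\M\subseteq S_R,\ |S_R|\le n)\to1$
\begin{enumerate}
\item[(a)] uniformly over $\Psp$, with $R=\log^*n+D$;
\item[(b)] uniformly over $\Pd$, with $R=\lceil\log\log n/\log\varrho\rceil+D$, provided that $\gamma<d/(2d+3)$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:pf2}. Its main step is a local use of the winsorizing idea in Proposition 2 of \citet{lee2025}. Suppose the coefficients not yet retained have norm $\sigma$. A fitted quantile then leaves a window of levels of length $h$ with probability about $\exp(-ch^2/\sigma^2)$. Up to this error the unmodeled part of the distribution has no influence, and a slope that stays away from zero on the window is detected. For splines, $h$ can be a constant, and one round reduces $\sigma$ to about $\exp(-c/\sigma^2)$. For H\"older slopes we need $h\approx\sigma$. Each missed slope is then at most about $h^d$, while non-crossing bounds their sum by about $h$. One round therefore reduces $\sigma$ to about $(h^d\cdot h)^{1/2}\approx\sigma^{\varrho}$.

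Let $r_n^*(\mathcal{P})$ be the least $r$ for which some $r$-round procedure of order $m$ has $\Prob(\M\subseteq S_r)\ge1/2$ throughout $\mathcal{P}$. The two theorems give the following.

\begin{corollary}
Under Condition \ref{con:5}, for every fixed $m\ge1$, we have $r_n^*(\Psp)=\log^*n+O(1)$. If also $\gamma<d/(2d+3)$, then
\[
r_n^*(\Pd)=\frac{\log\log n}{\log\{(d+1)/2\}}+O(\log\log\log n).
\]
\end{corollary}

\subsection{Consequences for FDR Control}

An $r$-round \emph{screen and clean} procedure follows a procedure of Definition \ref{def:proc} by selecting $\hat S\subseteq S_r$. The selection may be any function of $S_1,\dots,S_r$, the responses, the columns in $S_r$ and the seed. StaRQR-K is of this form, including its winsorizing and stabilization steps. Write
\[
{\rm FDR}=\E\frac{|\hat S\setminus\M|}{|\hat S|\vee1},\qquad{\rm Power}=\E\frac{|\hat S\cap\M|}{|\M|}.
\]
One might hope that a short screening stage only loses the hidden covariates, and still allows valid discovery of those with marginal signals. It does not.

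\begin{theorem}\label{thm:fdr}
Assume Condition \ref{con:5}, and fix a covariate law allowed by Condition \ref{con:1}. There is a constant $D$ such that, for any sequence of $r$-round screen and clean procedures of order $m$ with $1\le r\le\log^*n-D$, there are $P,P^\dagger\in\Psp$ with constant slopes and
\[
{\rm FDR}_{P}\ \ge\ {\rm Power}_{P^\dagger}-o(1).
\]
Under $P^\dagger$, all but a vanishing fraction of the active covariates have marginal quantile slopes equal to their coefficients. If $r=1$, then $P^\dagger$ is an ordinary linear model $y=\bx^T\bbeta+e$ with $e$ independent of $\bx$.
\end{theorem}

The proof is in Section \ref{sec:pf3}. Under $P$, a large group of inactive covariates acts only outside $\Delta$. Once a hidden active group is averaged out, they appear to shift the quantiles inside $\Delta$. The retained data then have the same law as under $P^\dagger$, where this group is truly active.

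\section{Concluding Remarks}\label{sec:conclusion}

With independent covariates, iteration can replace the marginal signal condition in regional quantile screening. The number of rounds required is unbounded but grows very slowly, at a rate set by the smoothness of the slopes. For H\"older orders $d\le1$, the examples of Theorem \ref{thm:lower}(b) for every order above one are admissible. Hence $O(\log\log n)$ rounds do not suffice there, and we do not determine the rate.

The lower bounds concern the procedures of Definition \ref{def:proc}. They do not apply to estimators that use all columns jointly, such as penalized quantile regression \citep{belloni2011}. They are also worst-case asymptotic statements with large constants, and they do not show that any finding of \citet{lee2025} is false. Proposition \ref{prop:example} shows that the underlying mechanism is already present with two covariates. Our upper bounds assume independent covariates, and their extension to correlated designs remains open.

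\section{Supplementary Materials}\label{sec:proofs}

The letters $D,D_1,\dots$ and $c,c_1$ denote positive constants that depend only on $m$ and the fixed quantities in the conditions. Unnumbered constants may change between occurrences, and $n$ is always taken large. Let $G(t)=1/(1+e^{-t})$. We use
\begin{align}\label{eq:logistic}
|G''|\vee|G'''|\le G',\qquad G'(t+a)\le e^{|a|}G'(t),\qquad G'(G^{-1}(\tau))\ge\tau_0/2\quad(\tau\in\Delta).
\end{align}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf1}

Let $B_0,\dots,B_N$ be disjoint blocks of covariates with union $B$, where $B_0$ may be empty. Write $B_{<i}$, $B_{\ge i}$ and $B_{>i}$ for the corresponding unions. A law satisfying Condition \ref{con:1} is \emph{layered} if $y$ depends on $\bx$ only through $\bx_B$ and, for all $1\le i<N$ and $J\subseteq B_{\ge i}$ with $|J|\le m$,
\begin{align}\label{eq:layered}
\bx_{J\cap B_{>i}}\ \text{ is independent of }\ (y,\bx_{B_{<i}},\bx_{J\cap B_i}).
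\end{align}
Equivalently, $\E\{F(t|\bx)\mid\bx_{B_{<i}},\bx_J\}$ does not depend on $\bx_{J\cap B_{>i}}$.

\begin{proof}
For (a), take the layered law of Lemma \ref{lem:tower} with $N=N_n$. For (b), take the law $P^\circ$ of Lemma \ref{lem:holder}. In both cases $|B|\le n$, and $r<N$ if $D$ is large. Relabel the covariates by a uniformly random permutation $\pi$. By Lemma \ref{lem:ghost} and Condition \ref{con:5}, the probability that $S_r$ meets $\pi(B_N)$ tends to zero. In case (b), this remains true under the law $P\in\Pd$ of Lemma \ref{lem:holder}, by the total variation bound there. In both cases $|B_N|/|\M|\to1$. The expected retained fraction, averaged over $\pi$, thus tends to zero, and some fixed $\pi$ is no better than the average.
\end{proof}

\begin{lemma}\label{lem:ghost}
Relabel a layered law with $|B|=s$ by a uniformly random permutation $\pi$. For any $r$-round procedure of order $m$ with $r<N$,
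\[
\Prob\{S_r\cap\pi(B_{>r})\ne\emptyset\}\le\frac{rmn\,s^m}{p-s}.
\]
\end{lemma}

\begin{proof}
Let $i$ be the first round in which $S_i$ meets $\pi(B_{>i})$. Then $S_{i-1}$ avoids $\pi(B_{\ge i})$, and round $i$ adds a set $T$ for which $J=\pi^{-1}(T)\cap B_{\ge i}$ meets $B_{>i}$. There are at most $rs^m$ possible pairs $(i,J)$. Fix one, and fix $j\in J\cap B_{>i}$.

Consider a modified run in which all sets meeting $\pi(B_{\ge i}\setminus J)$ are barred. On the event just described, no barred set was added before round $i$, so both runs give the same $S_1,\dots,S_{i-1}$. The modified run also adds $T$ in round $i$, because $T$ has only lost competitors.

The modified run reads only the responses, the columns of $B_{<i}\cup J$ and the columns outside $B$. By \eqref{eq:layered}, column $j$ is independent of all the rest of these data, just like a column outside $B$. Given $\pi$ on $B\setminus\{j\}$, the law of the modified run therefore does not depend on $\pi(j)$, which is uniform on $p-s+1$ labels. Round $i$ adds at most $mn$ labels, so it adds $\pi(j)$ with probability at most $mn/(p-s)$. A union bound over $(i,J)$ finishes the proof.
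\end{proof}

\begin{lemma}\label{lem:tower}
There is an integer $N_n\ge\log^*n-D$ with the following property. For each $2\le N\le N_n$ and each covariate law in Condition \ref{con:1}, there is a layered law $P\in\Psp$ such that:
\begin{enumerate}
\item[(i)] The slopes are constant, $\M=B_{\ge1}$, and the derivative of the conditional density is bounded by $D$. Moreover $|\M|\le D\log n$, $|B_0|=\lfloor\epsilon^{-1/2}\rfloor$, and $|B_{k+1}|\ge e^{|B_k|}$ for $1\le k<N$.
\item[(ii)] Let $P^\dagger$ be obtained by replacing $\bx_{B_N}$ with an independent copy, leaving $y$ unchanged. Then $P^\dagger$ is layered and lies in $\Psp$, with constant slopes and active set $B_{<N}$. The marginal slopes of the covariates in $B_0$ equal their coefficients. If $N=2$, then $P^\dagger$ is an ordinary linear model.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the blocks.} Put $W=4\log(1/\tau_0)+4$ and $\Lambda=1+8K^2$, so that $|G^{-1}|\le W/4-1$ on $\Delta$. Let $s_1$ be a large constant and $s_{k+1}=\lceil(3\Lambda)^{4s_k}\rceil$. Let $N_n$ be the largest $N$ with $K\sqrt\epsilon/w\le(3\Lambda)^{-s_N}$. Then $s_{N_n}\le D\log n$ and $s_{N_n+1}\ge c\log n$. We have $s_{k+1}\le e^{As_k}$ for a constant $A\ge1$, so $v_k=2As_k$ satisfies $v_{k+1}\le2Ae^{v_k/2}\le e^{v_k}$. It follows that $N_n\ge\log^*n-D$.

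Take $|B_k|=s_k$ for $1\le k\le N$ and $|B_0|=\lfloor\epsilon^{-1/2}\rfloor$. Define
\[
z_0=\frac{\epsilon}{w}\sum_{j\in B_0}x_j,\qquad z_k=\frac{8KW}{s_k}\sum_{j\in B_k}x_j,\qquad u_k=z_0+\dots+z_k,\qquad u=z_1+\dots+z_N .
\]
Put $\delta_k=s_k^{-1/4}$ for $1\le k\le N$ and $\delta_{N+1}=K\sqrt\epsilon/w$. When $s_1$ is large, for $1\le k\le N$,
\begin{align}\label{eq:params}
|z_k|\le8K^2W,\quad\E|z_k|\le\delta_k,\quad|z_0|\le\delta_{N+1},\quad\Lambda^{s_k}\delta_{k+1}\le3^{-s_k},\quad\sum_{l=1}^{N+1}\delta_l\le\tfrac14 .
\end{align}
Also $\sum_{k=0}^N{\rm Var}(z_k)\le1$, and every coefficient in $z_0,\dots,z_N$ is at least $\epsilon/w$.

\emph{Step 2: the distribution.} Let $G_k(t)=\E G(t-z_{k+1}-\dots-z_N)$, so that $G_N=G$, and put
\[
H_k=G_{k+1}(t-u_{k+1})-G_k(t-u_k)\quad(1\le k<N),\qquad H_N=G(t-u)-G(t-u_N).
\]
Fix smooth functions $\psi_\pm\ge0$ with $\psi_++\psi_-=1$, where $\psi_+$ vanishes on $[W/4,\infty)$ and $\psi_-$ vanishes on $(-\infty,-W/4]$. Let $R_k^\pm$ and $Z_k$ be the operators of Lemma \ref{lem:operators}, acting on block $B_k$ with the other arguments held fixed. Define
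\begin{align}
C_k&=\sum_\pm\psi_\pm(t-u_{k-1})\,R_k^\pm Z_{k+1}\cdots Z_NH_k,\nonumber\\
F(t|\bx)&=G(t-u)-\sum_{k=1}^NC_k=G_1(t-u_1)+\sum_{k=1}^N(H_k-C_k).\label{eq:Fdef}
\end{align}
The term with sign $+$ vanishes unless $z_k\ge W$ and $t-u_{k-1}<W/4$, and symmetrically for the sign $-$. Thus
\begin{align}\label{eq:support}
C_k\ne0\quad\Longrightarrow\quad|t-u_k|\ge3W/4\ \text{ and }\ |z_l|\le\delta_l\ \text{ for }k<l\le N.
\end{align}
By \eqref{eq:params}, it follows that $F(t|\bx)=G(t-u)$ whenever $|t-u|<W/2$.

We now bound $C_k$, with constants that do not depend on $s_1$. By \eqref{eq:logistic} and Hoeffding's lemma, the first three derivatives of each $G_k$ are bounded by $DG'$. For $k<N$, $H_k$ is the average of $G_{k+1}(t-u_k-z_{k+1})-G_{k+1}(t-u_k-z')$ over an independent copy $z'$ of $z_{k+1}$. Hence, for $v=0,1,2$,
\[
|\partial_t^vH_k|\le D(|z_{k+1}|+\delta_{k+1})G'(t-u_{k-1})\quad(k<N),\qquad|\partial_t^vH_N|\le D\delta_{N+1}G'(t-u_{N-1}).
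\]
For $k<N$, Lemma \ref{lem:operators} gives $|Z_{k+1}\partial_t^vH_k|\le D\delta_{k+1}G'(t-u_{k-1})$. Each later $Z_l$ only multiplies by the function $Z_l1$, and $\prod_l|Z_l1|\le\prod_l(1+2\delta_l)\le2$. The operators $R_k^\pm$ have norm at most $\Lambda^{s_k}$. Finally, $|u-u_{k-1}|\le8K^2W+1$ when $|z_l|\le\delta_l$ for all $l>k$. Together these bounds give
\[
|\partial_t^vC_k|\le D3^{-s_k}G'(t-u),\qquad v=0,1,2,\quad1\le k\le N.
\]
For large $s_1$, $F(\cdot|\bx)$ is therefore a distribution function. Its density lies between $\frac12G'(t-u)$ and $\frac32G'(t-u)$ and has a bounded derivative. Its quantiles on $\Delta$ are $G^{-1}(\tau)+u$. Condition \ref{con:2} follows from \eqref{eq:logistic}, and Condition \ref{con:3} from Step 1. This proves (i) and $P\in\Psp$.

\emph{Step 3: the law is layered.} Fix $i$ and $J$ as in \eqref{eq:layered}, and use the second form in \eqref{eq:Fdef}. For $k\ge i$, the weights $\psi_\pm(t-u_{k-1})$ involve only blocks before $B_k$, and each operator preserves conditional means given at most $m$ coordinates of its block. Hence $\E(H_k-C_k\mid\bx_{B_{<k}},\bx_J)=0$, and these terms drop out. The terms $G_1(t-u_1)$ and $H_k$ with $k<i$ do not involve $B_{>i}$. For $k<i$, the term $C_k$ involves $B_{>i}$ only through the factors $Z_l1$ with $l>i$, whose conditional means given $\bx_J$ equal one. This proves \eqref{eq:layered}.

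\emph{Step 4: the law $P^\dagger$.} Property \eqref{eq:layered} is inherited from $P$. The conditional distribution function $F^\dagger$ is the average of $F$ over $\bx_{B_N}$. This average annihilates $H_N-C_N$ and $H_{N-1}$. It also annihilates $C_{N-1}$, since $Z_N$ preserves means. Therefore
\[
F^\dagger(t|\bx)=G_{N-1}(t-u_{N-1})-\sum_{k\le N-2}\E(C_k\mid\bx_{B_{<N}}).
\]
By \eqref{eq:support}, the sum vanishes when $|t-u_{N-1}|<W/2$. For large $s_1$, the quantiles of $G_{N-1}$ on $\Delta$ are within $1/10$ of those of $G$. By averaging the bounds of Step 2, the density of $F^\dagger$ lies between $0.45\,G'(t-u_{N-1})$ and $3/8$. Hence $P^\dagger\in\Psp$, with quantiles $G_{N-1}^{-1}(\tau)+u_{N-1}$ on $\Delta$. If $N=2$ the sum is empty, which gives an ordinary linear model. Lastly, Step 3 shows that $\Prob(y\le t\mid\bx_{B_0})=G_0(t-z_0)$ under both laws. This gives the marginal slopes in $B_0$.
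\end{proof}

The next lemma uses an anchored decomposition \citep{kuo2010} and the decomposition of \citet{hoeffding1948}.

\begin{lemma}\label{lem:operators}
Let $x_1,\dots,x_s$ satisfy Condition \ref{con:1}, and put $z=(8KW/s)\sum_jx_j$ and $\delta=s^{-1/4}$. If $s$ exceeds a constant, there are linear operators $R^+,R^-,Z$ on bounded functions $h(x_1,\dots,x_s)$ that preserve $\E(h\mid\bx_J)$ for all $|J|\le m$ and satisfy
\[
|R^\pm h|\le\Lambda^s\|h\|_\infty\one(\pm z\ge W),\qquad|Zh|\le\Big(\sup_{|z|\le\delta}|h|+2\delta\|h\|_\infty\Big)\one(|z|\le\delta).
\]
They are built from integrations and multiplications, so operators on different blocks commute.
\end{lemma}

\begin{proof}
Since $\E(x_j\vee0)=\E|x_j|/2\ge1/(2K)$, the event $\{x_j\ge1/(4K)\}$ has probability at least $1/(4K^2)$. Let $\omega(x_j)$ be its indicator divided by its probability. Let $\E_j$ integrate out $x_j$, and put $A_jh=\omega(x_j)\E_jh$. Define
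\[
R^+=\sum_{|T|\le m}\ \prod_{j\in T}(I-A_j)\prod_{j\notin T}A_j .
\]
The same sum over all $T$ is the identity $I$. Since $\E_j(I-A_j)=0$, each omitted term has conditional mean zero given any $m$ coordinates. The norm of $R^+$ is at most $(1+2\|\omega\|_\infty)^s\le\Lambda^s$. Each term vanishes unless at least $s-m$ coordinates are at least $1/(4K)$, which forces $z\ge W$ when $s\ge10mK^2$. The operator $R^-$ is defined symmetrically.

For $Z$, let
\[
\Pi h=\sum_{|T|\le m}\ \sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\E(h\mid\bx_{T'})
\]
be the projection on Hoeffding components of degree at most $m$. It preserves $\E(h\mid\bx_J)$ for $|J|\le m$. Put $\Gamma h=\Pi\{h\one(|z|>\delta)\}$. By Hoeffding's inequality, conditionally on $\bx_{T'}$,
\[
\|\Gamma\|\le2(2s+1)^m\exp(-c\sqrt s)\le\delta\le1/2
\]
for large $s$. Let $h_1=\sum_{v\ge0}\Gamma^vh$ and $Zh=h_1\one(|z|\le\delta)$. Since $h_1=h+\Gamma h_1$ and $\Pi\Gamma=\Gamma$, we get $\Pi Zh=\Pi h_1-\Gamma h_1=\Pi h$. The bound follows from $\|h_1-h\|_\infty\le2\delta\|h\|_\infty$.
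\end{proof}

\begin{lemma}\label{lem:holder}
For random sign covariates, there are a law $P\in\Pd$ and a layered law $P^\circ$, with $B_0=\emptyset$ and
\[
N=\frac{\log\log n-\log\log\log n}{\log\varrho}+O(1),
\]
such that the total variation distance between their $n$-samples tends to zero. Under $P$, we have $\M=B$, $|B|\le n$ and $|B_N|/|B|\to1$.
\end{lemma}

\begin{proof}
\emph{Step 1: the slopes.} Let $\varphi:\mathbb{R}\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Put $\lambda=\log n$ and
\[
h_1=\lambda^{-6/(d-1)},\qquad h_{k+1}=h_k^{\varrho}/\lambda^2,\qquad a_k=\zeta h_k^d,\qquad s_k=\lfloor h_k^{1-d}/\lambda\rfloor .
\]
Give each of the $s_k$ covariates in $B_k$ the slope $a_k\varphi\{(\tau-\Delta_u)/h_k\}$. Condition \ref{con:4}(b) holds if the constant $\zeta\le1$ is small. Let $N$ be the largest $k$ with $a_kh_k\ge2\epsilon$. The recursion gives $\log(1/h_k)\asymp\varrho^k\log\lambda$, so $N$ has the stated size. Each slope has integral at least $a_kh_k/2\ge\epsilon$ over $\Delta$, and $\sum_ks_ka_k^2\to0$. Hence Condition \ref{con:3} holds and $|B|\le n$. Also $s_k\ge\lambda^5-1$, $a_k\le h_{k+1}$, and $s_{k+1}/s_k\to\infty$ uniformly in $k$.

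Write $\xi_k=\sum_{j\in B_k}x_j$, $z_k=a_k\xi_k$, $u_k=z_1+\dots+z_k$ and $t_0=G^{-1}(\Delta_u)$. Then $|z_k|\le h_k/\lambda$. For $\tau\in(0,1)$, let
\[
Q_k(\tau|\bx)=G^{-1}(\tau)+\sum_{l\le k}z_l\,\varphi\{(\tau-\Delta_u)/h_l\}.
\]
The sum has derivative $O(N/\lambda)$ and vanishes for $|\tau-\Delta_u|\ge h_1$. So $Q_k$ is a quantile function, and its distribution function $F_k$ has density $G'(t)\{1+O(N/\lambda)\}$. For $1\le k<N$, let $H_k=F_{k+1}-F_k$, a function of $t$ and $\xi_1,\dots,\xi_{k+1}$. Since $Q_{k+1}=Q_k$ for $|\tau-\Delta_u|\ge h_{k+1}$, and $Q_k(\Delta_u|\bx)=t_0+u_k$,
\begin{align}\label{eq:slab}
H_k=0\ \text{ unless }\ |t-t_0-u_k|\le D_1h_{k+1},\qquad|\partial_tH_k|\le DN/\lambda .
\end{align}

\emph{Step 2: cancellation above the region.} Choose an even integer $\ell_k$ with
\[
(D_1+2)h_{k+1}\le a_k\ell_k\le(D_1+4)h_{k+1}.
\]
Then $\ell_k\le D\sqrt{s_k}\,\lambda^{-3/2}$. Let $p_k$ be the probability mass function of $\xi_k$, and put $\bar H_k=H_k\one(|\xi_k|\le\lambda\sqrt{s_k})$, taken to be zero outside the support of $\xi_k$. Displaying only the argument $\xi_k=\xi$, define
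\[
\tilde H_k(\xi)=\sum_{v=0}^{m+1}(-1)^v\binom{m+1}{v}\frac{p_k(\xi+v\ell_k)}{p_k(\xi)}\,\bar H_k(\xi+v\ell_k).
\]
A nonzero term involves only values in $[-2\lambda\sqrt{s_k},2\lambda\sqrt{s_k}]$, which lies inside $[-s_k/2,s_k/2]$. Adjacent binomial probabilities there have ratio $\exp\{O(\lambda/\sqrt{s_k})\}$. The ratios in the display are therefore $\exp\{O(\lambda^{-1/2})\}\le2$, and $|\partial_t\tilde H_k|\le DN/\lambda$.

For a polynomial $\phi$ of degree at most $m$, a change of summation variable gives
\[
\sum_\xi p_k(\xi)\tilde H_k(\xi)\phi(\xi)=\sum_\xi p_k(\xi)\bar H_k(\xi)\sum_{v=0}^{m+1}(-1)^v\binom{m+1}{v}\phi(\xi-v\ell_k)=0 .
\]
For $J\subseteq B_k$ with $|J|\le m$, the probability of any value of $\bx_J$ given $\xi_k=\xi$ is such a polynomial, by the formula for sampling without replacement. Hence $\tilde H_k$ has conditional mean zero given $\bx_J$ and all the other blocks.

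\emph{Step 3: the two laws.} Define $P$ and $P^\circ$ by
\[
F=F_N+\sum_{k<N}(\tilde H_k-\bar H_k),\qquad F^\circ=F_1+\sum_{k<N}\tilde H_k .
\]
Both sums vanish outside $|t-t_0|\le Dh_1$ and have derivative $O(N^2/\lambda)=o(1)$. So $F$ and $F^\circ$ are distribution functions with densities $G'(t)\{1+o(1)\}$.

The difference $\tilde H_k-\bar H_k$ consists of the terms with $v\ge1$. By \eqref{eq:slab}, these vanish unless $t\ge t_0+u_k+2h_{k+1}$. On the other hand, $Q_N(\Delta_u|\bx)=t_0+u_N\le t_0+u_k+h_{k+1}$. Thus $F=F_N$ up to $Q_N(\Delta_u|\bx)$, and $P$ has quantiles $Q_N$ on $\Delta$. Condition \ref{con:2} follows from \eqref{eq:logistic}, so $P\in\Pd$.

To check \eqref{eq:layered} for $P^\circ$, note that the terms $\tilde H_k$ with $k\ge i$ drop out by Step 2, while the other terms do not involve $B_{>i}$. Finally, $F=F^\circ$ unless $|\xi_k|>\lambda\sqrt{s_k}$ for some $k$. The distance between the samples is therefore at most $2nNe^{-\lambda^2/2}\to0$.
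\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pf2}

Write $\btheta^*(\tau)=(\alpha^*(\tau),\bbeta^*(\tau))$ and $\bg(\btheta,\tau)=\E[\bar\bx\{\one(y\le\bar\bx^T\btheta)-\tau\}]$. Let $V_j(I)$ be the total variation of $\beta_j^*$ on an interval $I$. Put
\[
\sigma_i(\tau)=|\bbeta^*_{S_i^c}(\tau)|_2,\qquad\sigma_i=\sup_{\tau\in\Delta}\sigma_i(\tau)\le1 .
\]
These quantities are nonincreasing in $i$, and $\sigma_i<\epsilon$ implies $\M\subseteq S_i$. By Hoeffding's inequality, every unit vector $\bv$ satisfies
\begin{align}\label{eq:subg}
\Prob(|\bv^T\bar\bx|>a)\le4\exp\{-a^2/(8K^2)\},\qquad a>0.
\end{align}

\begin{proof}
Take $\nu=c_1\epsilon$. In case (a), let $\eta=1/\log n$ and let $L$ be a large constant. In case (b), let $\eta=\epsilon^{1/d}/\log^2n$ and $2/\eta\le L<4/\eta$. Steps 3 and 4 determine a small constant $\sigma_*$ that does not depend on $L$, or on $c_1$ once $c_1$ is small. Step 2 then fixes $c_1$ and, in case (a), $L$.

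\emph{Step 1: sampling error.} Write $\bg_\ell=\bg(\hat\btheta_\ell,\tau_\ell)$, with entries $g_{j\ell}$. Call round $i$ good if, for all $\ell$,
\[
|(\bg_\ell)_{\{0\}\cup S_{i-1}}|_2\le\eta\qquad\text{and}\qquad\max_j|\hat g_{j\ell}-g_{j\ell}|\le\nu .
\]
Since $|\bg_\ell|_2\le1$ by Lemma \ref{lem:basic}(b), a good round adds at most $(L+1)/\nu^2$ covariates. Suppose all earlier rounds were good, and put $k=1+R(L+1)/\nu^2$. By Lemma \ref{lem:sample} and Hoeffding's inequality, round $i$ fails to be good with conditional probability at most
\[
(L+1)\big[\{5(n_0+1)\}^{k+1}e^{-cn_0\eta^2}+2p\,e^{-cn_0\nu^2}\big].
\]
Up to logarithmic factors, $k/\eta^2$ is $n^{2\gamma}$ in case (a) and $n^{2\gamma+3\gamma/d}$ in case (b). Both exponents are below one, so by Condition \ref{con:5} the bound is $o(1/R)$. We may thus assume that all rounds are good. Then $|S_R|\le k\le n$, the cap is never reached, and in round $i$,
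\begin{align}\label{eq:good}
|g_{j\ell}|\le3\nu\quad(j\notin S_i),\qquad|\hat\btheta_\ell-\btheta^*(\tau_\ell)|_2\le D(\sigma_{i-1}+\eta),
\end{align}
where the second bound is Lemma \ref{lem:basic}(c).

\emph{Step 2: the initial rounds.} Fix a grid level $\tau=\tau_\ell$, and let $\bdelta=\hat\btheta_\ell-\btheta^*(\tau)$, so that $|\bdelta|_2\ge\sigma_{i-1}(\tau)$. Split $\bg_\ell^T\bdelta$ over $\{0\}\cup S_{i-1}$, $S_i\setminus S_{i-1}$ and $S_i^c$. By Lemma \ref{lem:basic}(b), \eqref{eq:good} and $\sum_jb_j\le1/\epsilon$,
\[
c\,\sigma_{i-1}(\tau)^2\le\bg_\ell^T\bdelta\le D\eta+\{\sigma_{i-1}(\tau)^2-\sigma_i(\tau)^2\}^{1/2}+3c_1 .
\]
For small $c_1$, the quantity $\sigma_i(\tau)^2$ thus falls by at least $c\sigma_*^4$ per round until $\sigma_i(\tau)\le\sigma_*/2$. By Lemma \ref{lem:basic}(a), the supremum over $\Delta$ exceeds the maximum over the grid by at most $D/L\le\sigma_*/2$. Hence $\sigma_{i_0}\le\sigma_*$ for a constant $i_0$.

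For a round $i>i_0$, write $\varsigma=\sigma_{i-1}\vee\eta\le\sigma_*$. Divide $\Delta$ into $w/h$ cells of length $h$, where $w/h\le L/2$ is a power of two. The centers of the cells are grid levels. Let $\mu_j$ be the maximum over the cells $I$ of $\min_I|\beta_j^*|$. If $\varsigma\le ch$, then Lemma \ref{lem:window} and \eqref{eq:good}, applied to each cell, give numbers $e_j\ge0$ with
\begin{align}\label{eq:cells}
\mu_j\le D_2(\nu+e_j)\quad(j\notin S_i),\qquad\sum_je_j^2\le Dh^{-1}\exp(-ch^2/\varsigma^2).
\end{align}

\emph{Step 3: spline slopes.} Each $\beta_j^*$ is continuous by Lemma \ref{lem:basic}(a). Markov's inequality for polynomials, applied on each piece, shows that it is Lipschitz with constant $Db_j$. For a small constant $h$ we therefore have $\mu_j\ge b_j/2$. An active $j\notin S_i$ has $b_j\ge\epsilon$, so \eqref{eq:cells} gives $b_j\le4D_2e_j$ when $c_1$ is small. For small $\sigma_*$ we obtain
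\[
\sigma_i\le D\exp(-c/\varsigma^2)\le\exp(-1/\varsigma).
\]
While $\sigma_{i-1}>\eta$, this says that $1/\sigma_i\ge\exp(1/\sigma_{i-1})$. Thus $\sigma_i\le\eta$ within $\log^*n$ further rounds. One more round gives $\sigma_i\le1/n<\epsilon$.

\emph{Step 4: H\"older slopes.} Choose $h$ between $\varsigma\log(1/\varsigma)$ and $2\varsigma\log(1/\varsigma)$. This is admissible, since $h\ge\eta\ge2w/L$. Each cell contains a point where $|\beta_j^*|\le\mu_j$. For $\tau$ in a cell $I$, it follows that
\begin{align}\label{eq:three}
|\beta_j^*(\tau)|\le\mu_j+V_j(I),\qquad\int_\Delta|\beta_j^*|\le\mu_j+hV_j(\Delta),\qquad b_j\le D_3(\mu_j+h^d).
\end{align}
For the third bound, take $2k_d+1$ consecutive cells, one of which contains $\tau$, and pick such a point in every other cell. These $k_d+1$ points are at least $h$ apart and within $Dh$ of $\tau$. At each of them, the Taylor polynomial of $\beta_j^*$ of degree $k_d$ about $\tau$ has modulus at most $\mu_j+Dh^d$. Lagrange's formula then bounds its value $\beta_j^*(\tau)$.

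The first and third bounds give $\beta_j^*(\tau)^2\le D\mu_j^2+Dh^dV_j(I)$. Summing and using Lemma \ref{lem:basic}(a),
\[
\sigma_i^2\le D\sum_{j\in\M\setminus S_i}\mu_j^2+Dh^{d+1}.
\]
By \eqref{eq:cells}, the indices with $e_j>\nu$ contribute at most $D\sum_je_j^2\le Dh^{d+1}$ to the sum. Let $J$ be the set of the remaining indices in $\M\setminus S_i$. For small $c_1$, they satisfy $(D_3\vee1)\mu_j\le\epsilon/2$. The second bound in \eqref{eq:three} then gives $V_j(\Delta)\ge\epsilon/(2h)$, so $|J|\le Dh/\epsilon$ by Lemma \ref{lem:basic}(a). If $J$ is nonempty, the third bound gives $\epsilon\le2D_3h^d$. Thus $J$ contributes at most $Dh\epsilon\le Dh^{d+1}$, and
\[
\sigma_i\le D\{\varsigma\log(1/\varsigma)\}^{\varrho}.
\]

Put $v_i=\log(1/\sigma_i)$. While $\sigma_{i-1}>\eta$, we have $v_i\ge\varrho v_{i-1}(1-D\log v_{i-1}/v_{i-1})$. For small $\sigma_*$ this first shows that $v_i\ge\frac{1+\varrho}{2}v_{i-1}$. The product of the factors in parentheses is then at least $1/2$, so $v_i\ge\varrho^{\,i-i_0}/2$. Hence $\sigma_i\le\eta$ after $\log\log n/\log\varrho+D$ rounds. In the next round $\varsigma=\eta$, so $h^d=o(\epsilon)$ and $\max_je_j=o(\epsilon)$. By \eqref{eq:cells} and \eqref{eq:three}, every covariate not retained then has $b_j\le D_2D_3c_1\epsilon+o(\epsilon)<\epsilon$, and is inactive.
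\end{proof}

Part (a) of the next lemma is the $\ell_1$ form of non-crossing on a box used by \citet{bondell2010}. Parts (b) and (c) are standard in kind.

\begin{lemma}\label{lem:basic}
Assume \eqref{eq:model} and Conditions \ref{con:1}--\ref{con:2}. For $\tau\in\Delta$, write $\bdelta=\btheta-\btheta^*(\tau)$ and $\bg=\bg(\btheta,\tau)$.
\begin{enumerate}
\item[(a)] $\sum_jV_j(I)\le|I|/(2\uf)$ for every interval $I\subseteq\Delta$.
\item[(b)] $|\bg|_2\le\min(1,\bar f|\bdelta|_2)$ and $\bg^T\bdelta\ge c|\bdelta|_2\min(1,|\bdelta|_2)$.
\item[(c)] If $\btheta$ is supported on $\{0\}\cup S$ and $|\bg_{\{0\}\cup S}|_2\le\eta$, with $\eta$ below a constant, then $|\bdelta|_2\le D\{|\bbeta^*_{S^c}(\tau)|_2+\eta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\tau<\tau'$ in $\Delta$, the affine function $\bx\mapsto Q(\tau'|\bx)-Q(\tau|\bx)$ takes values in $[0,(\tau'-\tau)/\uf]$ on the product support. Each factor of the support has diameter at least $2$, because its variance is one. Hence $2|\bbeta^*(\tau')-\bbeta^*(\tau)|_1\le(\tau'-\tau)/\uf$. Now sum over partitions of $I$.

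(b) We have $\bg=\E[\bar\bx\{F(Q(\tau|\bx)+\bar\bx^T\bdelta\,|\,\bx)-\tau\}]$, and the coordinates of $\bar\bx$ are orthonormal. Bessel's inequality gives the first bound. By Condition \ref{con:2},
\[
\bg^T\bdelta\ge\uf\,\E\{|\bar\bx^T\bdelta|\min(1,|\bar\bx^T\bdelta|)\}.
\]
By \eqref{eq:subg} and the Paley--Zygmund inequality, $\Prob(|\bar\bx^T\bdelta|\ge|\bdelta|_2/2)\ge c$. This gives the second bound.

(c) By (b), $c|\bdelta|_2\min(1,|\bdelta|_2)\le\eta|\bdelta|_2+\bar f\min(1,|\bdelta|_2)\,|\bbeta^*_{S^c}(\tau)|_2$. For $\eta\le c/2$, the claim follows in both cases $|\bdelta|_2\le1$ and $|\bdelta|_2>1$.
\end{proof}

\begin{lemma}\label{lem:window}
Assume \eqref{eq:model} and Conditions \ref{con:1}--\ref{con:2}. Let $I\subseteq\Delta$ be a closed interval with center $\tau$ and length $h$. Let $\btheta$ be supported on $\{0\}\cup S$, with $|\btheta-\btheta^*(\tau)|_2\le a$ and $a\le ch$. Then there are $e_j\ge0$ with $\sum_je_j^2\le4\exp(-ch^2/a^2)$ and
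\[
\min_I|\beta_j^*|\le(2/\uf)\{|g_j(\btheta,\tau)|+e_j\}\qquad\text{for all }j\notin S,\ 1\le j\le p.
\]
\end{lemma}

\begin{proof}
Let $t=\bar\bx^T\btheta$ and $U=F(t|\bx)$, so that $g_j=\E x_jU$. Since $|U-\tau|\le\bar f\,|\bar\bx^T(\btheta-\btheta^*(\tau))|$, \eqref{eq:subg} gives
\[
\varpi:=\Prob(U\notin I)\le4\exp(-ch^2/a^2).
\]
We may assume $\varpi\le1/(8K^2)$, as $a/h$ is small. Winsorize $U$ to $I$:
\[
\tilde U=\min I+\int_I\one\{Q(v|\bx)\le t\}\,dv .
\]
Put $e_j=|\E x_j(U-\tilde U)|$. Bessel's inequality gives $\sum_je_j^2\le\varpi$.

Fix $j\notin S$ with $\mu=\min_I|\beta_j^*|>0$. By continuity $\beta_j^*$ has one sign on $I$, say positive. Replace $x_j$ by an independent copy $x_j'$, and denote the resulting quantities by $\bx'$, $U'$ and $\tilde U'$. The value of $t$ is unchanged. When $x_j>x_j'$,
\[
Q(v|\bx)\ge Q(v|\bx')+\mu(x_j-x_j')\qquad\text{for all }v\in I,
\]
so $\tilde U'\ge\tilde U$. If moreover $U,U'\in I$, then $t=Q(U|\bx)=Q(U'|\bx')$. The display at $v=U$ and Condition \ref{con:2} then give $U'-U\ge\uf\mu(x_j-x_j')$. The case $x_j<x_j'$ is symmetric. Since $\E(x_j-x_j')^2=2$ and $(x_j-x_j')^2\le4K^2$,
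\[
-\E x_j\tilde U=\tfrac12\E(x_j-x_j')(\tilde U'-\tilde U)\ge\tfrac12\uf\mu\,(2-8K^2\varpi)\ge\uf\mu/2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sample}
Assume Conditions \ref{con:1}--\ref{con:2}. Fix $S$ with $|S|+1\le k$, and $\eta\le1$. A quantile regression fit $\hat\btheta$ on $(1,\bx_S)$, from $n_0$ observations at level $\tau$, satisfies $|\bg(\hat\btheta,\tau)_{\{0\}\cup S}|_2\le\eta$ except with probability at most $\{5(n_0+1)\}^{k+1}e^{-cn_0\eta^2}$.
\end{lemma}

\begin{proof}
Restrict all vectors to $\{0\}\cup S$, and let $\hat\bg$ be the empirical version of $\bg$. It is a subgradient of the empirical check loss, so $\bv^T\hat\bg(\hat\btheta+a\bv)\ge0$ for every unit vector $\bv$ and $a>0$. Letting $a\downarrow0$ and using the continuity of $\bg$, we get $|\bg(\hat\btheta)|_2\le\sup_{\btheta}|\hat\bg-\bg|_2$.

This supremum is at most $2\max_{\bv}Y_{\bv}$, where $Y_{\bv}=\sup_{\btheta}\bv^T(\hat\bg-\bg)$ and $\bv$ ranges over a $1/2$-net of the unit sphere with at most $5^k$ points. By Sauer's lemma, the indicators $\one(y\le\bar\bx^T\btheta)$ take at most $(n_0+1)^{k+1}$ patterns on the sample. Symmetrization, Hoeffding's lemma and \eqref{eq:subg} give, for $0<a\le cn_0$,
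\[
\E e^{aY_{\bv}}\le(n_0+1)^{k+1}\big[\E\exp\{2a^2(\bv^T\bar\bx)^2/n_0^2\}\big]^{n_0}\le(n_0+1)^{k+1}e^{Da^2/n_0}.
\]
Apply Markov's inequality with $a$ a small multiple of $n_0\eta$, and take a union bound over the net.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fdr}}\label{sec:pf3}

Take $P$ and $P^\dagger$ from Lemma \ref{lem:tower} with $N=r+1$, and relabel both by the same random permutation $\pi$. Couple the two samples so that they differ only in the columns $\pi(B_N)$, and use the same seed. By Lemma \ref{lem:ghost}, with probability tending to one neither run retains any of these columns. On this event both runs agree with the run in which sets meeting $\pi(B_N)$ are barred, so they select the same $\hat S$.

Put $s_0=|B_0|$, $s'=|B_1|+\dots+|B_{N-1}|$ and $X=|\hat S\cap\pi(B_0)|$. Under $P$, the block $B_0$ is inactive and $\hat S$ contains at most $s'$ active covariates. The false discovery proportion is therefore at least $X/(X+s')\ge X/(s_0+s')$. Under $P^\dagger$, the proportion of active covariates selected is at most $(X+s')/(s_0+s')$. The two bounds differ by at most $s'/s_0=O(n^{-\gamma/2}\log n)$. Taking expectations proves the inequality on average over $\pi$, and hence for some fixed $\pi$. The statements about $P^\dagger$ follow from Lemma \ref{lem:tower}(ii) and $s'/s_0\to0$. \qed

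\end{document}
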